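\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmrk}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}

\begin{document}
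\title[]{Endogenous Selection without Monotonicity and without Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selection equations with random coefficients allow for both compliers and defiers. We show that they identify the law of the outcome even when no variable is excluded from the outcome equation, and even when the response probability is constant. We obtain the exact threshold for identification for two outcome equations: a linear one with random coefficients, and a nonparametric one given by a random entire function. For the first we derive the minimax rates of estimation of the moments. With bounded regressors and under analyticity, the exponent of the rate is given by a harmonic measure and is the same with and without an instrument. We deduce the optimal rate for the Gini index in a survey with a bounded nonmonotonic instrument.
\end{abstract}
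\maketitle

\section{Introduction}
When the decision to answer a question depends on the answer, respondents are not representative of the population, even given covariates. The same difficulty arises when individuals choose their own treatment. The standard remedy is the selection model of \cite{H79}, whose distribution-free versions have two ingredients. The first is an instrument, that is, a variable which shifts selection and is excluded from the outcome equation. The second is a selection equation with a scalar additive error. By \cite{V}, this amounts to the monotonicity of \cite{IA}: a change in the instrument pushes everyone in the same direction. Both ingredients are often doubtful. A variable such as past income can make some households more willing to report their wealth and others less, and it is also related to wealth itself.

Each ingredient has been removed while keeping the other. Following a proposal in \cite{HV}, the papers \cite{GH} and \cite{G} replace monotonicity by an index with random coefficients. They identify the law of the outcome from excluded instruments, under a large support or a quasi-analyticity assumption. In the other direction, \cite{C} identifies a model with fixed coefficients and no exclusion restriction from regressor values where the response probability tends to one. Without such values, \cite{HH1,HH2} obtain bounds. The papers \cite{EJL,KL,PZ} identify fixed slopes from nonlinearities of the response probability, when selection bias depends on the regressors only through that probability. A different route, in \cite{DM}, requires selection to become independent of the regressors for large outcomes. We are not aware of a nonparametric identification result with random coefficients in both equations and no excluded variable.

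This paper removes both ingredients. The leading model is
$$Y=\alpha+\bbeta^\top\bZ,\qquad Y\text{ is observed if and only if }A+\bB^\top\bZ>0.$$
The same exogenous regressors enter both equations, and all coefficients are random and can be dependent. We show that the law of $(\alpha,\bbeta)$ is nonparametrically identified. The response probability can be $1/2$ for every value of $\bZ$. In that case there is no first stage, and no value of $\bZ$, finite or infinite, where selection disappears.

Our starting point is Theorem 2 in \cite{G}. It uses the fact that an individual who does not respond at one end of a line responds at the other end. When $\bZ$ enters the outcome equation, the two ends reveal different outcomes, and these diverge. The few individuals who have not yet switched then create a bias which does not vanish. The main observation of this paper is that this bias and the quantity of interest have opposite parities in the distance to the origin, so they can be separated. With one regressor the conclusion is simple: the population regression line is the sum of the two asymptotes of the regression in which missing outcomes are set to zero.

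Section \ref{s3} gives the exact regularity needed to identify each moment. For example, with $k$ regressors and only a bounded density, the first $k-1$ moments of the outcome are identified and the $k$th is not. Section \ref{s4} shows that linearity of the outcome is not needed, and gives the exact threshold for a nonparametric outcome equation. Section \ref{s5} derives minimax rates. It covers estimation under analyticity with bounded regressors, which \cite{G} leaves open even when there is an instrument. Section \ref{s6} returns to the survey problem of \cite{G}.

\section{Preliminaries}\label{s2}
\subsection{Notations}
Vectors are in bold. The uniform probability on the unit sphere $\mathbb{S}^{k-1}$ of $\R^k$ is $\sigma$, with $\mathbb{S}^0=\{-1,1\}$. We use the usual notations $\bz^{\bmu}$, $|\bmu|$, and $\bmu!$ for multi-indices, and $|m|$ for the total variation of a signed measure $m$. For an entire function $Q$ on $\mathbb{C}^k$, $Q_l$ is its homogeneous part of degree $l$ and $\|Q\|_r$ is the maximum of $|Q|$ on the complex ball of radius $r$. The positive constants $c$ and $C$ can change from line to line. They never depend on the sample size $n$ or on the parameters $r$ and $\epsilon$.

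We use two classical results. The first is the two-constants theorem (Section 4.3 in \cite{Ra}). Let $F$ be holomorphic on an annulus $\mathcal{O}$, with $|F|\le M$ on $\mathcal{O}$ and $|F|\le\epsilon M$ on a segment $I\subset\mathcal{O}$. Then $|F|\le M\epsilon^{\omega}$, where $\omega$ is the harmonic measure of $I$ in $\mathcal{O}\setminus I$, extended by 1 on $I$. The second is the two-point bound (Theorem 2.2 in \cite{T}). If two laws for one observation have chi-square divergence at most $C/n$ and parameters $\tau_+$ and $\tau_-$, then every estimator based on $n$ observations has root mean squared error at least $c|\tau_+-\tau_-|$ under one of them, where $c$ depends only on $C$.

\subsection{Baseline setup}
The researcher observes $(\bZ,R,RY)$, where $\bZ\in\R^k$, $k\ge1$, and
\begin{align}
&Y=\cY(\bZ),\qquad R=1\{A+\bB^\top\bZ>0\},\label{m1}\\
&(\cY,A,\bB)\text{ is independent of }\bZ,\qquad\PP(\bB=0)=0.\label{m2}
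\end{align}
Here $\cY$ is a random function. The exclusion restriction of \cite{G} is the case where $\cY$ is constant in $\bz$. Some restriction on $\cY$ is needed, since otherwise it could be changed freely where $A+\bB^\top\bz\le0$. The identification results can be applied conditionally on other covariates, which can be discrete and can affect the law of $(\cY,A,\bB)$ in any way. So one continuous regressor is enough.

A \emph{structure} is a law for $(\cY,A,\bB)$. A parameter is identified in a class of structures if two structures in the class which give the same law to the data give the same value to the parameter. For $j\in\mathbb{N}$, let
$$G_j(\bz)=\E\left[\cY(\bz)^j1\{A+\bB^\top\bz>0\}\right].$$
This is a version of $\E[Y^jR|\bZ=\bz]$. We use one of the restrictions
\begin{align}
&\bZ\text{ has a density which is positive outside some ball},\label{S1}\\
&\mathrm{supp}(\bZ)\text{ has a nonempty interior and the }G_j\text{ are real analytic on }\R^k.\label{S2}
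\end{align}
Under either one, the law of the data determines $G_j$ a.e. outside a ball. Trading support for analyticity in this way follows \cite{G,GG}.

\begin{rmrk}\label{rprobit}
Analyticity holds in mixed Probit and mixed Logit models with bounded slopes. Suppose $A=A_0+\varepsilon$, where $\varepsilon$ is standard normal or logistic and independent of $(\cY,A_0,\bB)$. Then $G_j(\bz)=\E[\cY(\bz)^jF_\varepsilon(A_0+\bB^\top\bz)]$, and the CDF $F_\varepsilon$ is holomorphic and bounded on a strip around $\R$. Hence $G_j$ is real analytic if $\bB$ is bounded, $\cY$ is entire, and $\E\|\cY\|_r^j<\infty$ for all $r$.
\end{rmrk}

\subsection{Spherical averages}
Let $Q$ be a random entire function, real on $\R^k$, with $\E\|Q\|_r<\infty$ for all $r$. Let $G(\bz)=\E[Q(\bz)1\{A+\bB^\top\bz>0\}]$. Because $\bB\ne0$, Fubini's theorem gives
\begin{equation}\label{key}
2G(\bz)=\E[Q(\bz)]+\E\left[Q(\bz)\sgn(A+\bB^\top\bz)\right]\quad\text{for a.e. }\bz.
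\end{equation}
For constant $Q$, this is the decomposition into even and odd parts used in \cite{GK,G}. We will average it over spheres, using the following lemma.

\begin{lemma}\label{l1}
Let $P$ be entire on $\mathbb{C}^k$ and $\bb\in\mathbb{S}^{k-1}$. The function
$$I(x)=\int P(\bu)\sgn(x+\bb^\top\bu)d\sigma(\bu),\qquad -1<x<1,$$
extends holomorphically to the unit disc. For $|x|\le1/2$ we have $|I(x)|\le C\|P\|_{4/3}$, where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
If $k=1$, $I$ is constant. If $k\ge2$, $\bb^\top\bu$ has density $c_k(1-y^2)^{(k-3)/2}$ under $\sigma$. Let $\sigma_{\bb}$ be the uniform probability on the unit vectors orthogonal to $\bb$. Then
\begin{equation}\label{slice}
I(x)=I(0)+2c_k\int_{-x}^0(1-y^2)^{(k-3)/2}\int P\left(y\bb+\sqrt{1-y^2}\,\boldsymbol{e}\right)d\sigma_{\bb}(\boldsymbol{e})\,dy.
\end{equation}
The integrand is holomorphic for $|y|<1$. For $|y|\le1/2$, the argument of $P$ has squared norm $|y|^2+|1-y^2|\le3/2<(4/3)^2$.
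\end{proof}

\section{Random Coefficients in Both Equations}\label{s3}
In this section
\begin{equation}\label{lin}
\cY(\bz)=\alpha+\bbeta^\top\bz,
\end{equation}
where $\bTh=(\alpha,\bbeta^\top)^\top$ is random. The parameters of interest are the moments
$$\tau=\E\left[\alpha^a\bbeta^{\blam}\right],\qquad\text{for which we write }l=|\blam|\text{ and }j=a+l\ge1.$$
The moments of total degree $j$ determine $\E[\cY(\bz)^j]$ for all $\bz$.

\subsection{Regularity}
When $A\ne0$, let $\bV=\bB/A$. An individual changes her decision on a hyperplane at distance $1/\|\bV\|$ from the origin. The difficult individuals are those with small $\bV$, who hardly react to the regressors. For an integrable random variable $W$, define the signed measure
$$m_W(\cdot)=\E\left[W\sgn(A)1\{A\ne0,\ \bV\in\cdot\}\right].$$
For $\rho,L>0$, we say that $W$ is $(\rho,L)$-regular if $\E|W|\le L$ and there is a polynomial $P_W$, of degree at most $\rho$ and with coefficients bounded by $L$, such that
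\begin{equation}\label{reg}
\left|m_W-P_W(\bv)d\bv\right|\left(\{\|\bv\|\le\delta\}\right)\le L\delta^\rho\quad\text{for all }\delta\in(0,1].
\end{equation}
Let $\mathcal{R}_j(\rho,L)$ be the class of structures of the form \eqref{lin} for which every monomial of degree $j$ in $\bTh$ is $(\rho,L)$-regular. Let $\mathcal{R}_j(\rho)$ be the union over $L$.

Condition \eqref{reg} holds when the difficult individuals are either rare or smoothly distributed.
\begin{enumerate}[(i)]
\item If $\E[|W|(|A|/\|\bB\|)^\rho]<\infty$, it holds with $P_W=0$ by Markov's inequality.
\item Suppose that $\bGam=(A,\bB^\top)^\top/\|(A,\bB^\top)\|$ has a density $f_{\bGam}$ on $\mathbb{S}^k$, and let $f_W=\E[W|\bGam=\cdot]f_{\bGam}$. Then $m_W$ has density
$$\frac{f_W(\bgam_{\bv})-f_W(-\bgam_{\bv})}{(1+\|\bv\|^2)^{(k+1)/2}},\qquad\bgam_{\bv}=\frac{(1,\bv^\top)^\top}{\sqrt{1+\|\bv\|^2}}.$$
So only the behaviour of $f_W$ near the two poles $\pm(1,0,\dots,0)$ matters. One can take $\rho=k/2$ if $f_W$ is square integrable there, $\rho=k$ if it is bounded, $\rho=k+s$ if it is H\"older of order $s$, and any $\rho$ if it is infinitely differentiable.
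\end{enumerate}
For example, every $\rho$ is allowed when $(\bTh,A,\bB)$ is a finite mixture of Gaussian vectors in which $(A,\bB)$ is nondegenerate. The response probability is then bounded away from 0 and 1. Unlike \cite{G}, we allow $f_{\bGam}$ to be positive at antipodal points.

\subsection{Identification}
Fix integers $0\le l\le j$ and $N>\rho$. Choose a bounded function $\psi$, which vanishes outside $[1,2]$, such that
\begin{equation}\label{psi}
\int\psi(t)dt=1,\qquad\int\psi(t)t^idt=0\quad\text{for all integers }i\text{ with }0<|i|\le N+j.
\end{equation}
It exists because the powers $t^i$ are linearly independent on $[1,2]$. This is the device behind Richardson extrapolation. For a homogeneous polynomial $\kappa$ of degree $l$, let
\begin{equation}\label{Lam}
\Lambda_r[G]=2\int\psi(t)(rt)^{-l}\int\kappa(\bu)G(rt\bu)d\sigma(\bu)\,dt.
\end{equation}
This only involves $G$ on the shell $r\le\|\bz\|\le2r$.

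\begin{lemma}\label{l2}
Let $Q(\bz)=\sum_{|\bmu|\le j}W_{\bmu}\bz^{\bmu}$ have $(\rho,L)$-regular coefficients and let $G$ be as in \eqref{key}. For all $r\ge4$,
$$\left|\Lambda_r[G]-\int\kappa\,\E[Q_l]\,d\sigma\right|\le CLr^{j-l-\rho},$$
where $C$ does not depend on the law of $(Q,A,\bB)$.
\end{lemma}
\begin{proof}
Insert \eqref{key} in \eqref{Lam}. By \eqref{psi}, the term $\E[Q]$ contributes exactly $\int\kappa\E[Q_l]d\sigma$. The other term contributes $\sum_{\bmu}r^{|\bmu|-l}\E[W_{\bmu}K_{\bmu}(A,r\bB)]$, where
$$K_{\bmu}(x,\bv)=\int\psi(t)t^{|\bmu|-l}\int\kappa(\bu)\bu^{\bmu}\sgn(x+t\bv^\top\bu)d\sigma(\bu)\,dt.$$
Fix $\bmu$, drop it from $W_{\bmu}$ and $K_{\bmu}$, and let $d=|\bmu|-l$. It is enough to show that $|\E[WK(A,r\bB)]|\le CLr^{-\rho}$.

\emph{Step 1: parity.} Let $F$ be of class $C^N$ on $[-1/4,1/4]$, with $F(-x)=(-1)^{d+1}F(x)$. Then, for $|s|\le1/4$,
\begin{equation}\label{par}
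\left|\int\psi(t)t^dF(s/t)dt\right|\le C|s|^N\sup\left|F^{(N)}\right|.
\end{equation}
Indeed, the Taylor term of order $i<N$ contributes $F^{(i)}(0)s^i\int\psi(t)t^{d-i}dt/i!$. If $i\ne d$ the integral is zero by \eqref{psi}. If $i=d$, then $F^{(i)}(0)=0$ by the parity of $F$.

\emph{Step 2: one individual.} Let $\bv\ne0$. Take for $F$ the function $I$ of Lemma \ref{l1}, with $P(\bu)=\kappa(\bu)\bu^{\bmu}$ and $\bb=\bv/\|\bv\|$. The change of variable $\bu\to-\bu$ shows that $F(-x)=(-1)^{l+|\bmu|+1}F(x)$, which is the parity required in Step 1. By Cauchy's estimates, $|F^{(N)}|\le C$ on $[-1/4,1/4]$, uniformly in $\bb$. Since $K$ is bounded, \eqref{par} with $s=x/\|\bv\|$ gives
\begin{equation}\label{Kb}
|K(x,\bv)|\le C\min\left(1,(|x|/\|\bv\|)^N\right).
\end{equation}
In particular $K(A,r\bB)=0$ when $A=0$. When $A\ne0$, $K(A,r\bB)=\sgn(A)K(1,r\bV)$. Hence
$$\E[WK(A,r\bB)]=\int K(1,r\bv)dm_W(\bv).$$
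Write $m_W=\widetilde P(\bv)d\bv+\widetilde m$, where $\widetilde P$ is $P_W$ times a fixed smooth function with compact support which equals 1 on the unit ball.

\emph{Step 3: the smooth part.} We have $\int K(1,r\bv)\widetilde P(\bv)d\bv=\int\psi(t)t^dF(1/(rt))dt$, where now
\begin{align*}
F(x)&=\iint\kappa(\bu)\bu^{\bmu}\sgn(x+\bv^\top\bu)\widetilde P(\bv)\,d\bv\,d\sigma(\bu)\\
&=\iint\kappa(\bu)\bu^{\bmu}\sgn(\bv^\top\bu)\widetilde P(\bv-x\bu)\,d\bv\,d\sigma(\bu).
\end{align*}
The first expression and $\bu\to-\bu$ give the required parity. The second shows that $F$ is smooth and $|F^{(N)}|\le CL$. By \eqref{par}, this part is at most $CLr^{-N}$ in absolute value.

\emph{Step 4: the remainder.} By \eqref{reg} and $|\widetilde m|(\R^k)\le CL$, we have $|\widetilde m|(\{\|\bv\|\le\delta\})\le CL\delta^\rho$ for all $\delta>0$. Using \eqref{Kb} on dyadic shells and $N>\rho$,
$$\int|K(1,r\bv)|\,d|\widetilde m|(\bv)\le CL\sum_{i\ge0}2^{-iN}(2^i/r)^\rho\le CLr^{-\rho}.\qedhere$$
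\end{proof}

A homogeneous polynomial is determined by its values on the sphere. So there is a unique homogeneous $\kappa$ of degree $l$ such that, for all homogeneous polynomials $P$ of degree $l$,
\begin{equation}\label{kap}
\int\kappa P\,d\sigma=\frac{a!\,\blam!}{j!}\times\left(\text{the coefficient of }\bu^{\blam}\text{ in }P\right).
\end{equation}
We use this $\kappa$ whenever the parameter is $\tau$.

\begin{theorem}\label{t1}
Assume \eqref{m1}, \eqref{m2}, \eqref{lin}, and either \eqref{S1} or \eqref{S2}.
\begin{enumerate}[(i)]
\item If $\rho>a$, then $\tau=\E[\alpha^a\bbeta^{\blam}]$ is identified in $\mathcal{R}_j(\rho)$, and $\tau=\lim_{r\to\infty}\Lambda_r[G_j]$.
\item The law of $\bTh$ is identified among the structures which belong to $\mathcal{R}_j(j+1)$ for all $j$ and for which this law is determined by its moments. So are the law of $Y$ and its law given $\bZ$.
\end{enumerate}
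\end{theorem}
\begin{proof}
Take $Q=\cY^j$. Its coefficients are multiples of the monomials of degree $j$ in $\bTh$. The coefficient of $\bu^{\blam}$ in $\E[Q_l]$ is $j!\,\tau/(a!\,\blam!)$. By \eqref{kap} and Lemma \ref{l2},
\begin{equation}\label{bias}
|\Lambda_r[G_j]-\tau|\le CLr^{a-\rho}\quad\text{on }\mathcal{R}_j(\rho,L).
\end{equation}
For large $r$, $\Lambda_r[G_j]$ is determined by the law of the data. This proves (i). In (ii), all moments of $\bTh$ are identified by (i).
\end{proof}

\begin{rmrk}
The cancellation is easy to see when $k=j=1$ and $\rho>1$. As $z\to\pm\infty$,
$$G_1(z)=\E\left[(\alpha+\beta z)1\{\pm B>0\}\right]\pm P_\beta(0)+o(1).$$
The term $\pm P_\beta(0)$ comes from the individuals who have not yet switched. Their share is of order $1/|z|$ and their outcomes are of order $|z|$. Each asymptote is thus a biased version of the regression line of the compliers or of the defiers, but their sum is $\E[\alpha]+\E[\beta]z$.
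\end{rmrk}

\begin{rmrk}
Suppose $R$ is a treatment and the potential outcomes are $Y_i=\alpha_i+\bbeta_i^\top\bZ$ for $i\in\{0,1\}$. Regularity is unchanged when $(A,\bB)$ is replaced by its opposite, so Theorem \ref{t1} applies to each potential outcome. The average and quantile treatment effects, and the average effect on the treated, are then identified without an instrument. This includes the Roy model, where $(A,\bB)=(\alpha_1-\alpha_0,\bbeta_1-\bbeta_0)$.
\end{rmrk}

\subsection{The Threshold Is Exact}\label{spair}
We now construct a pair of structures, indexed by a sign, which will be used three times. If $\rho>a$, let $r\ge4$ be finite and $\epsilon=c_0r^{a-\rho}$. If $\rho\le a$, let $r=\infty$ and $\epsilon=c_0$. The constant $c_0>0$ is chosen below.

Let $\phi_1$ and $\phi_2$ be the centered Gaussian densities on $\R^{k+1}$ with covariance matrices $I$ and $2I$. Let $\chi:\R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $\bb\in\mathbb{S}^{k-1}$, define functions of $(\alpha,\bbeta)$ by $\Delta_{\bb,t}=0$ if $t\le1$ and, if $t>1$,
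\begin{equation}\label{Del}
\Delta_{\bb,t}=\Big[\chi(t)\big\{\partial_\alpha^a-t^{-a}(\bb^\top\nabla_{\bbeta})^a\big\}+\chi(t/r)\,t^{-a}(\bb^\top\nabla_{\bbeta})^a\Big]\partial_{\bbeta}^{\blam}\phi_1.
\end{equation}
The function $\partial_t\Delta_{\bb,t}$ has integral zero, because it is a combination of derivatives of order $j\ge1$ of $\phi_1$. It is bounded by $Ct^{-a-1}\phi_2$ in absolute value, and it vanishes for $t\ge2r$.

In both structures, $\bB$ has law $\sigma$ and $A=-T$, where $T$ is independent of $\bB$ and $\PP(T>t)=t^{-\rho}$ for $t\ge1$. Given $(\bB,T)=(\bb,t)$, $\bTh$ has density
$$\phi_2\pm\epsilon\rho^{-1}t^{\rho+1}\partial_t\Delta_{\bb,t}.$$
For $c_0$ small enough, independently of $r$, this is a density and lies between $\phi_2/2$ and $3\phi_2/2$. Also $\PP(\|\bV\|\le\delta)=\delta^\rho$ for $\delta\le1$. So both structures belong to $\mathcal{R}_j(\rho,L)$, with $P_W=0$, and satisfy $\E\|\bTh\|^{2j}\le L$, for some $L$ which does not depend on $r$.

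As $t\to\infty$, $\Delta_{\bb,t}$ tends to $\partial_\alpha^a\partial_{\bbeta}^{\blam}\phi_1$. Hence $\bTh$ has density $\phi_2\pm\epsilon\partial_\alpha^a\partial_{\bbeta}^{\blam}\phi_1$, both given $\bB$ and unconditionally. Integration by parts gives
\begin{equation}\label{sep}
|\tau_+-\tau_-|=2\epsilon\,a!\,\blam!.
\end{equation}

We turn to the data. Given $\bZ=\bz$ and $\bB=\bb$, the event $R=1$ is $T<\bb^\top\bz$. On this event, the perturbation of the law of $\bTh$ integrates to $\pm\epsilon\Delta_{\bb,\bb^\top\bz}$. When we take images under $(\alpha,\bbeta)\mapsto y=\alpha+\bbeta^\top\bz$, $\partial_\alpha$ becomes $\partial_y$ and $\nabla_{\bbeta}$ becomes $\bz\partial_y$. So, for each $\bb$, the braces in \eqref{Del} have image zero at $t=\bb^\top\bz$. The subdensity of $Y$ on $\{R=1\}$ given $\bZ=\bz$ is therefore
\begin{equation}\label{obs}
\PP(T<\bB^\top\bz)\,\phi_{2,\bz}(y)\pm\epsilon\,\bz^{\blam}\phi_{1,\bz}^{(j)}(y)\int\chi(\bb^\top\bz/r)d\sigma(\bb),
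\end{equation}
where $\phi_{i,\bz}$ is the centered Gaussian density with variance $i(1+\|\bz\|^2)$. The probability of $R=0$ given $\bZ$ does not depend on the sign.

\begin{theorem}\label{t2}
If $0<\rho\le a$, two structures in $\mathcal{R}_j(\rho)$ give different values to $\E[\alpha^a\bbeta^{\blam}]$ and the same law to the data, whatever the law of $\bZ$.
\end{theorem}
\begin{proof}
When $r=\infty$, the second term in \eqref{obs} is zero, while \eqref{sep} is positive.
\end{proof}

\begin{rmrk}
Assume \eqref{S1} and only that the functions $f_W$ are bounded. Then $\rho=k$, so $\E[\cY(\bz)^j]$ is identified for $j\le k-1$. It is not identified for $j=k$. Indeed, when $\rho=a=k$ and $\blam=0$, $\bV$ is uniform on the unit ball in the pair above, so the $f_W$ are bounded, and the two values of $\E[\cY(\bz)^k]$ differ by $2\epsilon k!$ for all $\bz$. In this class, the mean requires two regressors and the variance three.
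\end{rmrk}

\section{A Nonparametric Outcome Equation}\label{s4}
Section \ref{s3} compares the degree of a polynomial with the tail of $|A|/\|\bB\|$. A similar comparison governs identification when the outcome equation has infinitely many unobservables. For $p,q>0$, let $\mathcal{E}(p,q)$ be the class of structures for which $\cY$ is a random entire function on $\mathbb{C}^k$, real on $\R^k$, and there are constants $C_0,C_1,\dots$ such that
\begin{align}
&\E\|\cY\|_r^j\le\exp(C_jr^p)\quad\text{for all }j\in\mathbb{N}\text{ and }r\ge1,\label{E1}\\
&\PP(|A|>r\|\bB\|)\le C_0\exp(-r^q/C_0)\quad\text{for all }r>0.\label{E2}
\end{align}
For every $p$, \eqref{E1} allows polynomials of unknown degree whose coefficients have moments of all orders. For $p=1$, it allows random trigonometric series with bounded frequencies, if the sum of the absolute amplitudes has moments of all orders. Condition \eqref{E2} holds with $q=2$ if $A$ is sub-Gaussian and $\|\bB\|$ is bounded away from zero. It does not restrict the direction of $\bB$.

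\begin{theorem}\label{t3}
Assume \eqref{m1} and \eqref{m2}.
\begin{enumerate}[(i)]
\item If $q>p$ and either \eqref{S1} or \eqref{S2} holds, then $\E[\cY(\bz)^j]$ is identified in $\mathcal{E}(p,q)$ for all $j\in\mathbb{N}$ and $\bz\in\R^k$. So is the law of $\cY(\bz)$ when it is determined by its moments.
\item If $q\le p$, two structures in $\mathcal{E}(p,q)$ give different values to $\E[\cY(\bz)]$ for all $\bz$ and the same law to the data, whatever the law of $\bZ$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $Q=\cY^j$, let $\kappa$ be any homogeneous polynomial of any degree $l\ge0$, and let $r$ be large. Consider the annulus $\mathcal{O}_r=\{t\in\mathbb{C}:r/2<|t|<3r\}$ and the event $E_r=\{|A|\le r\|\bB\|/4\}$. On $E_r$, define, for real $t\in\mathcal{O}_r$ of either sign,
$$J(t)=\int\kappa(\bu)Q(t\bu)\sgn(A/t+\bB^\top\bu)d\sigma(\bu).$$
Apply Lemma \ref{l1} with $P=\kappa Q(t\,\cdot)$, $\bb=\bB/\|\bB\|$, and $x=A/(t\|\bB\|)$, which satisfies $|x|\le1/2$ on $\mathcal{O}_r$. Formula \eqref{slice}, without its second term if $k=1$, extends $J$ to a holomorphic function on $\mathcal{O}_r$ bounded by $C\|Q\|_{4r}$. The change of variable $\bu\to-\bu$ gives $J(-t)=(-1)^{l+1}J(t)$ for real $t$, hence on all of $\mathcal{O}_r$. So the Laurent coefficient of order $l$ of $J$ is zero. It follows from \eqref{E1} that
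$$U_r(t)=\int\kappa(\bu)\E[Q(t\bu)]d\sigma(\bu)+\E\left[J(t)1\{E_r\}\right]$$
is holomorphic on $\mathcal{O}_r$ and bounded by $\exp(Cr^p)$, and that its Laurent coefficient of order $l$ is $\int\kappa\E[Q_l]d\sigma$. By \eqref{key}, the Cauchy--Schwarz inequality, \eqref{E1}, and \eqref{E2}, for a.e. $t\in[r,2r]$,
$$\left|U_r(t)-2\int\kappa(\bu)G_j(t\bu)d\sigma(\bu)\right|\le C\,\E\left[\|Q\|_{2r}1\{E_r^c\}\right]\le\exp(Cr^p-cr^q).$$

Take a second structure, marked by a prime, which gives the same law to the data. Then $|U_r-U_r'|$ is at most $\exp(Cr^p)$ on $\mathcal{O}_r$ and, by continuity, at most $\exp(Cr^p-cr^q)$ on $[r,2r]$. On the circle $|t|=r$, the harmonic measure of $[r,2r]$ has a positive lower bound, which does not depend on $r$ by scaling. The two-constants theorem gives $|U_r-U_r'|\le\exp(Cr^p-cr^q)$ on this circle, with a smaller $c$. By Cauchy's formula,
$$\left|\int\kappa\left(\E[Q_l]-\E'[Q_l]\right)d\sigma\right|\le r^{-l}\exp(Cr^p-cr^q).$$
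The right-hand side tends to zero as $r\to\infty$. Since $l$ and $\kappa$ are arbitrary, the entire functions $\E[Q]$ and $\E'[Q]$ have the same Taylor series.

(ii) Let $(\alpha,\beta,T)$ have the laws of Section \ref{spair} given $B=1$, in dimension one, with $a=\rho=1$ and $\lambda=0$. We saw that, for every $x$, the law of $\alpha+\beta x$ on $\{T<x\}$ does not depend on the sign. Neither does $\E[\beta]$, but $\E[\alpha]$ does. Let $e$ be the Mittag-Leffler function of index $1/p$. It is entire, it has positive Taylor coefficients, $e(0)=1$, and $e(t)\sim p\exp(t^p)$ as $t\to+\infty$. So it is an increasing bijection from $[0,\infty)$ to $[1,\infty)$. Draw $\bB$ from $\sigma$, independently of $(\alpha,\beta,T)$, and set
$$A=-e^{-1}(T),\qquad\cY(\bz)=\alpha+\beta e(\bB^\top\bz).$$
Then $\|\cY\|_r\le|\alpha|+|\beta|e(r)$ and $\PP(|A|>r)=1/e(r)$, so both structures are in $\mathcal{E}(p,q)$. We have $R=1$ if and only if $\bB^\top\bZ>0$ and $T<e(\bB^\top\bZ)$. Conditioning on $(\bB,\bZ)$ shows that the law of the data does not depend on the sign. The two values of $\E[\cY(\bz)]$ differ by $\E_+[\alpha]-\E_-[\alpha]\ne0$.
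\end{proof}

\begin{rmrk}
Consider the mixed Probit model of Remark \ref{rprobit}, with $A_0$ sub-Gaussian and $\|\bB\|$ bounded above and away from zero. Theorem \ref{t3} identifies all moments of any outcome equation which satisfies \eqref{E1} with $p<2$. It is enough that the support of $\bZ$ contains a ball, however small.
\end{rmrk}

\section{Minimax Rates}\label{s5}
We return to \eqref{lin}. We observe $n$ independent copies of $(\bZ,R,RY)$, and we assume that the density $f_{\bZ}$ is known. The minimax risk over a class is the infimum over estimators of the largest root mean squared error over the class. As in \cite{L}, our estimators use inverse density weighting. They have the form
\begin{equation}\label{est}
\widehat\tau=\frac1n\sum_{i=1}^n\frac{w(\bZ_i)}{f_{\bZ}(\bZ_i)}Y_i^jR_i,
\end{equation}
and their expectation is $\int wG_j\,d\bz$. The weight $w$ can depend on $n$ and on the class.

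\subsection{Unbounded Regressors}
Lemma \ref{l2} leads to explicit weights.
\begin{algorithm}\label{alg}
\begin{enumerate}
\item Solve the linear system \eqref{psi} for $\psi$ in the span of the $t^i$, $|i|\le N+j$, on $[1,2]$.
\item Solve the linear system \eqref{kap} for $\kappa$.
\item For a radius $r\ge4$, compute \eqref{est} with
$$w(\bz)=\frac{2\,\psi(\|\bz\|/r)\,\kappa(\bz/\|\bz\|)}{|\mathbb{S}^{k-1}|\,r\,\|\bz\|^{k+l-1}},$$
where $|\mathbb{S}^{k-1}|$ is the area of the sphere and $|\mathbb{S}^0|=2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t4}
Let $\rho>a$ and let $L$ be large enough. Let $\mathfrak{R}_n$ be the minimax risk for $\tau=\E[\alpha^a\bbeta^{\blam}]$ over the structures in $\mathcal{R}_j(\rho,L)$ with $\E\|\bTh\|^{2j}\le L$. For all $r\ge4$,
\begin{align*}
\mathfrak{R}_n&\le Cr^{a-\rho}+Cr^a\Big(nr^k\inf_{r\le\|\bz\|\le2r}f_{\bZ}(\bz)\Big)^{-1/2},\\
\mathfrak{R}_n&\ge cr^{a-\rho}\qquad\text{if }n\PP(\|\bZ\|\ge r)\le r^{2\rho}.
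\end{align*}
In particular, if $f_{\bZ}(\bz)\asymp\|\bz\|^{-k-\nu}$ at infinity for some $\nu>0$, then
$$\mathfrak{R}_n\asymp n^{-(\rho-a)/(2\rho+\nu)}.$$
If $\bZ$ is a nondegenerate Gaussian vector, then $\mathfrak{R}_n\asymp(\log n)^{-(\rho-a)/2}$. Algorithm \ref{alg} attains these rates.
\end{theorem}
\begin{proof}
In polar coordinates, $\int wG_jd\bz=\Lambda_r[G_j]$, so \eqref{bias} bounds the bias. The function $w$ vanishes outside the shell $r\le\|\bz\|\le2r$, whose volume is $Cr^k$. On this shell, $|w|\le Cr^{-k-l}$ and $\E[Y^{2j}|\bZ=\bz]\le Cr^{2j}$. So the variance is at most $Cr^{2a}/(nr^k\inf f_{\bZ})$, where the infimum is over the shell.

For the lower bound, use the pair of Section \ref{spair} with $\epsilon=c_0r^{a-\rho}$. The second term in \eqref{obs} vanishes for $\|\bz\|\le r$. For $\|\bz\|\ge r$, we have $\PP(T<\bB^\top\bz)\ge c$ and
$$\left|\bz^{\blam}\phi_{1,\bz}^{(j)}\right|\le C\|\bz\|^{l-j}\phi_{2,\bz}\le Cr^{-a}\phi_{2,\bz}.$$
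So the ratio of the second term in \eqref{obs} to the first is at most $Cr^{-\rho}1\{\|\bz\|\ge r\}$ in absolute value. By construction, each subdensity is at least half of the first term. The chi-square divergence is thus at most $Cr^{-2\rho}\PP(\|\bZ\|\ge r)\le C/n$. We conclude by the two-point bound and \eqref{sep}.

The two special cases follow by taking for $r$, in each bound, a suitable multiple of $n^{1/(2\rho+\nu)}$ or of $\sqrt{\log n}$.
\end{proof}

Rates which depend on the tails of the regressors are familiar from monotonic models (see \cite{AS,KT}). Here the rate also improves with the number of regressors. If the $f_W$ are bounded, then $\rho=k$ and the mean outcome is estimated at the rate $n^{-(k-1)/(2k+\nu)}$. The exponent tends to $1/2$ as $k$ grows.

\subsection{Bounded Regressors}
Fix $0<\xi<\pi/2$ and assume that
\begin{equation}\label{ball}
f_{\bZ}\text{ is bounded away from zero on }\{\|\bz\|\le\tan\xi\}\text{ and vanishes elsewhere.}
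\end{equation}
Fix $\eta>0$ and let $\Omega=\{\varphi\in\mathbb{C}:|\mathrm{Im}\,\varphi|<\eta\}$. We say that $W$ is $(\eta,L)$-analytic if, for all $\bu\in\mathbb{S}^{k-1}$, the function
$$\varphi\mapsto\E\left[W\sgn(A\cos\varphi+\bB^\top\bu\sin\varphi)\right]$$
extends from $\R$ to a holomorphic function on $\Omega$ bounded by $L$. This is a quantitative form of the analyticity of the hemispherical transform considered in \cite{G}. Let $\mathcal{A}_j(\eta,L)$ be the class of structures of the form \eqref{lin} for which $\E\|\bTh\|^{2j}\le L$ and every monomial of degree $j$ in $\bTh$ is $(\eta,L)$-analytic.

The data correspond to the angles in $[-\xi,\xi]$. Let $\mathcal{K}=[-\xi,\xi]+\pi\mathbb{Z}$, which also contains the antipodal angles, where nothing is observed. Let $\omega$ be the harmonic measure of $\mathcal{K}$. It is the $\pi$-periodic continuous function on $\overline\Omega$ which is harmonic on $\Omega\setminus\mathcal{K}$, equals 1 on $\mathcal{K}$, and equals 0 on $\partial\Omega$. Set
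$$\vartheta=\min_{\varphi\in\R}\omega(\varphi).$$
By the maximum principle, $0<\vartheta<1$. This number depends only on $\xi$ and $\eta$.

\begin{theorem}\label{t5}
Assume \eqref{ball} and let $L$ be large enough. The minimax risk for $\tau=\E[\alpha^a\bbeta^{\blam}]$ over $\mathcal{A}_j(\eta,L)$ is $n^{-\vartheta/2+o(1)}$. When $\blam=0$, the same holds over the subclass where $\bbeta=0$, that is, where $\bZ$ is a valid instrument.
\end{theorem}

Harmonic measure is the classical tool for the stability of analytic continuation, and it determines the minimax rate in the overlap problem of \cite{EO}. What is specific to our model is the role of the antipodal angles, and the fact that the exponent depends neither on $k$ nor on the exclusion restriction. Step 2 below is the usual duality between a modulus of continuity and linear estimators (see \cite{D}).

\begin{proof}
Steps 1 and 2 prove the upper bound and are also valid for $j=0$. Steps 3 and 4 prove the lower bound.

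\emph{Step 1: stability.} Let $\mathcal{P}$ be the space of real homogeneous polynomials of degree $j$ in $(\cos\varphi,\sin\varphi)$. Let $\mathcal{H}$ be the space of bounded holomorphic functions $h$ on $\Omega$, real on $\R$, with $h(\varphi+\pi)=(-1)^{j+1}h(\varphi)$. Let $L^2_*$ be the Hilbert space with norm $\|F\|_*^2=\int_{-\xi}^\xi F(\varphi)^2|\varphi|^{k-1}d\varphi$. Fix $0<\vartheta'<\vartheta$. We claim that, for all $P\in\mathcal{P}$, $h\in\mathcal{H}$, and $0<\epsilon\le1$,
\begin{equation}\label{stab}
\|P\|_*\le C\epsilon^{\vartheta'}\left(\|h\|_\infty+\epsilon^{-1}\|P+h\|_*\right).
\end{equation}
By homogeneity, we can assume that $\|h\|_\infty\le1$ and that $F=P+h$ satisfies $\|F\|_*\le\epsilon$. Then $\|P\|_*\le C$. Since $\mathcal{P}$ has finite dimension, $|F|\le C$ on $\Omega$, so each derivative of $F$ is bounded on $\R$ by a constant.

Let $N>j+1+k/2$ be an integer and let $I\subset[-\xi,\xi]$ be an interval of length $\ell=\xi\epsilon^{1/N}$. It contains an interval $I'$ of length $\ell/4$ on which $|\varphi|\ge\ell/4$. Let $\widetilde F$ be the Taylor polynomial of degree $N-1$ of $F$ at a point of $I$. For $i\le j+1$, we have $|F^{(i)}-\widetilde F^{(i)}|\le C\epsilon\ell^{-i}$ on $I$. Hence $\|\widetilde F\|_{L^2(I')}\le C\epsilon\ell^{-(k-1)/2}$. Rescaling and the equivalence of norms on polynomials of degree less than $N$ give $|\widetilde F^{(i)}|\le C\epsilon\ell^{-i-k/2}$ on $I$. So, with $\delta=(j+1+k/2)/N$,
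$$|F^{(i)}|\le C\epsilon^{1-\delta}\quad\text{on }[-\xi,\xi],\text{ for all }i\le j+1.$$

The operator $\mathcal{D}=\prod_{m=0}^j\left(\partial_\varphi-\mathrm{i}(j-2m)\right)$ annihilates $\mathcal{P}$, so $\mathcal{D}h=\mathcal{D}F$. Since $|\mathcal{D}h|$ is $\pi$-periodic, $|\mathcal{D}h|\le C\epsilon^{1-\delta}$ on all of $\mathcal{K}$. Let $\eta'<\eta$ be such that $\omega\le\delta$ on the lines $|\mathrm{Im}\,\varphi|=\eta'$. On these lines, $|\mathcal{D}h|\le C$ by Cauchy's estimates. Thus
$$\log|\mathcal{D}h|\le\log C+(1-\delta)(\omega-\delta)\log\epsilon$$
on these lines and on $\mathcal{K}$. By periodicity and the maximum principle, it holds everywhere between the lines. For $N$ large enough, we obtain $|\mathcal{D}h|\le C\epsilon^{\vartheta'}$ on $\R$.

The Fourier series of $h$ only has frequencies with the parity of $j+1$. At these frequencies the symbol of $\mathcal{D}$ has modulus at least 1. By Parseval's identity, $\|h\|_*\le C\epsilon^{\vartheta'}$. Hence $\|P\|_*\le\epsilon+C\epsilon^{\vartheta'}$, which proves \eqref{stab}.

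\emph{Step 2: the estimator.} Take $\epsilon=n^{-1/2}$. Let $[P]_l$ be the coefficient of $\cos^{j-l}\varphi\sin^l\varphi$ in $P$. Inequality \eqref{stab} bounds the linear form $(P+h,h)\mapsto[P]_l$, which is defined on a subspace of $L_*^2\times\mathcal{H}$. By the Hahn--Banach theorem, there is $w_0\in L^2_*$ such that, for all $P$ and $h$,
\begin{equation}\label{HB}
\|w_0\|_*\le C\epsilon^{\vartheta'-1},\qquad\left|\langle w_0,P+h\rangle_*-[P]_l\right|\le C\epsilon^{\vartheta'}\|h\|_\infty.
\end{equation}
Let $Q=\cY^j$. By \eqref{key}, for a.e. $(\bu,\varphi)$ with $|\varphi|\le\xi$, we have $2\cos^j(\varphi)G_j(\bu\tan\varphi)=P_{\bu}(\varphi)+h_{\bu}(\varphi)$, where
\begin{align*}
P_{\bu}(\varphi)&=\sum_{m=0}^j\cos^{j-m}\varphi\,\sin^m\varphi\ \E[Q_m(\bu)],\\
h_{\bu}(\varphi)&=\sum_{m=0}^j\cos^{j-m}\varphi\,\sin^m\varphi\ \E\left[Q_m(\bu)\sgn(A\cos\varphi+\bB^\top\bu\sin\varphi)\right].
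\end{align*}
Here $P_{\bu}\in\mathcal{P}$, $h_{\bu}\in\mathcal{H}$, and $\|h_{\bu}\|_\infty\le CL$. By \eqref{kap}, $\int\kappa(\bu)[P_{\bu}]_ld\sigma(\bu)=\tau$. Consider the linear form
$$G\mapsto2\int\kappa(\bu)\left\langle w_0,\cos^j(\cdot)\,G(\bu\tan(\cdot))\right\rangle_*d\sigma(\bu).$$
Polar coordinates show that it has norm at most $C\|w_0\|_*$ on $L^2(\{\|\bz\|\le\tan\xi\})$. So it equals $\int wG\,d\bz$ for some $w$ with $\|w\|_{L^2}\le C\epsilon^{\vartheta'-1}$. By \eqref{HB} and \eqref{ball}, the estimator \eqref{est} has bias at most $C\epsilon^{\vartheta'}$ and standard deviation at most $Cn^{-1/2}\epsilon^{\vartheta'-1}$. Both are $Cn^{-\vartheta'/2}$, and $\vartheta'<\vartheta$ is arbitrary.

\emph{Step 3: an extremal function.} The product
$$\Pi(\varphi)=\prod_{m\in\mathbb{Z}}\tanh^2\left(\frac{\pi(\varphi-m\pi)}{4\eta}\right)$$
is holomorphic on $\Omega$, even, $\pi$-periodic, bounded by 1, and nonnegative on $\R$. The function $g=-\log|\Pi|$ is twice the Green function of the cylinder $\Omega/\pi\mathbb{Z}$ with pole at 0. On this cylinder, $\omega$ is superharmonic, harmonic outside $[-\xi,\xi]$, and zero on the boundary. By the Riesz decomposition theorem, $\omega=g*\mu$ for a finite positive symmetric measure $\mu$ on $[-\xi,\xi]$.

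Choose finite symmetric families of points $x_{M,i}\in[-\xi,\xi]$ such that $\mu_M=M^{-1}\sum_i\delta_{x_{M,i}}$ converges weakly to $\mu$ as $M\to\infty$. Let $F_M=\prod_i\Pi(\cdot-x_{M,i})$, so that $F_M=\exp(-Mg*\mu_M)$ on $\R$. For each $t>0$, $\min(g,t)*\mu_M$ converges to $\min(g,t)*\mu$ uniformly on $\R$. By Dini's theorem, the limit increases uniformly to $\omega$ as $t\to\infty$. Moreover, $g*\mu_M\to\omega$ uniformly near a minimizer of $\omega$ in $(\xi,\pi-\xi)$. Hence
\begin{equation}\label{ext}
\max_{\mathcal{K}}F_M\le e^{-M(1-o(1))},\qquad\int_0^\pi F_M(\varphi)\sin\varphi\,d\varphi\ge e^{-M(\vartheta+o(1))}.
\end{equation}
Since $F_M$ is even and $\pi$-periodic, $F_M(\varphi)=H'(\cos\varphi)$ for an odd holomorphic function $H$ on the filled ellipse $\cos(\Omega)$, and $|H|\le\cosh\eta$. Fix $\delta>0$ and take $M=\lceil(1/2+\delta)\log n\rceil$. By \eqref{ext},
\begin{equation}\label{H}
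\max_{[\cos\xi,1]}|H'|=o(n^{-1/2}),\qquad H(1)\ge n^{-(1/2+\delta)\vartheta-o(1)}.
\end{equation}

\emph{Step 4: two structures.} Denote by $\gamma_0$ and $s_0$ the first coordinates of $\bgam,\bs\in\mathbb{S}^k$. Let $\mathcal{S}f(\bs)=\int_{\mathbb{S}^k}\sgn(\bgam^\top\bs)f(\bgam)d\bgam$. This operator vanishes on even functions. On odd functions it is twice the hemispherical transform, so it multiplies spherical harmonics of odd degree $m$ by nonzero numbers of order $m^{-(k+1)/2}$ (see \cite{Ru,GK}). It therefore has a continuous inverse on the odd $C^\infty$ functions, which commutes with orthogonal maps.

Let $f$ be the odd solution of $\mathcal{S}f(\bs)=H(s_0)$. It is an odd function of $\gamma_0$. By Cauchy's estimates for $H$, its $C^1$ norm is bounded uniformly in $n$. So $|f(\bgam)|\le C|\gamma_0|$. Let $f_1=f\,1\{\gamma_0<0\}$, whose odd part is $f/2$. Let $f_0$ be the probability density proportional to $|\gamma_0|1\{\gamma_0<0\}$, whose odd part is a multiple of $\gamma_0$. Evaluating $\mathcal{S}f_0$ and $\mathcal{S}f_1$ at $(1,0,\dots,0)$ gives the first and last identities in
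$$\mathcal{S}f_0(\bs)=-s_0,\qquad\mathcal{S}f_1(\bs)=H(s_0)/2,\qquad\int f_1\,d\bgam=-H(1)/2.$$

Choose $c_1\in(0,1]$, independent of $n$, such that $c_1|f_1|\le f_0/4$. Let $(A,\bB)$ have density $f_0$ on $\mathbb{S}^k$. Let $\zeta$ be a binary variable such that $(A,\bB)$ has subdensity $f_0/2\pm c_1f_1$ on $\{\zeta=1\}$. Then $\zeta$ is $(\eta,\cosh\eta)$-analytic. Set $\bTh=\zeta(1,0,\dots,0)^\top$ if $\blam=0$, and $\bTh=\zeta(1,\dots,1)^\top$ otherwise. Both structures belong to $\mathcal{A}_j(\eta,L)$ for $L$ large, $\tau=\PP(\zeta=1)$, and $|\tau_+-\tau_-|=c_1H(1)$.

The data are a function of $(\bZ,R,R\zeta)$. With $s_0=(1+\|\bz\|^2)^{-1/2}\in[\cos\xi,1]$,
$$\PP(R=1,\zeta=1|\bZ=\bz)=\frac{1-s_0}{4}\pm c_1\frac{H(s_0)-H(1)}{4}.$$
The same formula with the opposite sign gives $\PP(R=1,\zeta=0|\bZ=\bz)$. By \eqref{H}, the ratio of the second term to the first is $o(n^{-1/2})$, uniformly in $\bz$. So the chi-square divergence is $o(1/n)$. The two-point bound and \eqref{H} give the result, since $\delta$ is arbitrary.
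\end{proof}

\section{Application to Missing Data in Surveys}\label{s6}
We treat the sampled units as independent draws from a superpopulation. The vector $\bZ$ can consist of variables from the sampling frame or of randomized incentives, so it is reasonable to take its law as known. The multiple imputation method of \cite{G} draws the missing outcomes from their law among nonrespondents. In our model this law is given, for bounded measurable $\phi$, by
$$\E[\phi(Y)|\bZ=\bz,R=0]=\frac{\E[\phi(\cY(\bz))]-\E[\phi(Y)R|\bZ=\bz]}{\PP(R=0|\bZ=\bz)}.$$
The right-hand side is identified under the conditions of Theorem \ref{t1}(ii), or under those of Theorem \ref{t3}(i) with moment determinacy. So the imputation law, and inequality indices such as the Gini index, are identified when every available variable has a direct effect on the outcome.

The confidence intervals in \cite{G} treat the imputation law as known. The next result gives the size of the error which is left out, in the model of that paper. Let $\mathcal{G}(\eta,L)$ be the class of structures for which $\cY$ is constant in $\bz$, $0\le Y\le1$, $\E[Y]\ge1/4$, and $1\{Y>y\}$ is $(\eta,L)$-analytic for all $y\in[0,1]$. With $S(y)=\PP(Y>y)$, the Gini index is $1-\int_0^1S^2/\int_0^1S$.

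\begin{theorem}\label{t6}
Assume \eqref{ball} and $L\ge\cosh\eta$. The minimax risk for the Gini index over $\mathcal{G}(\eta,L)$ is $n^{-\vartheta/2+o(1)}$.
\end{theorem}
\begin{proof}
Apply Steps 1 and 2 of the proof of Theorem \ref{t5} with $j=l=0$, $\kappa=1$, and the constant polynomial $Q=1\{Y>y\}$. The weight $w$ does not depend on $y$, and
$$\widehat S(y)=\frac1n\sum_{i=1}^n\frac{w(\bZ_i)}{f_{\bZ}(\bZ_i)}1\{Y_i>y\}R_i$$
has root mean squared error at most $Cn^{-\vartheta'/2}$, uniformly in $y$. Truncate $\widehat S$ to $[0,1]$ and use $1-\int\widehat S^2/\max(\int\widehat S,1/4)$. Its error is at most $C\int_0^1|\widehat S-S|$, which gives the upper bound. For the lower bound, take $Y=\zeta$ in Step 4. Both structures are in $\mathcal{G}(\eta,L)$, and their Gini indices are $1-\PP(\zeta=1)$.
\end{proof}

\begin{rmrk}
In Step 4, the total variation distance between the two laws of the sample tends to zero. An interval with coverage $0.95$ over $\mathcal{G}(\eta,L)$ therefore contains both Gini indices with probability at least $0.9-o(1)$. Since $\vartheta<1$, no such interval can have length of order $n^{-1/2}$ uniformly over the class. In the worst case, the error from estimating the imputation law dominates the sampling error.
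\end{rmrk}

\begin{rmrk}
Without an instrument, we have obtained rates for each moment, but only identification for the whole law and for the Gini index. Their rates remain open, as do adaptation to $\rho$ or $\eta$ and the case of an unknown $f_{\bZ}$.
\end{rmrk}

\end{document}
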